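\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand\seq{\vdash}
\newcommand\lto{\mathbin{\backslash}}
\newcommand\lfrom{\mathbin{/}}
\newcommand\pa{\mathbin{\wp}}
\newcommand\sss{\mathsf{s}}
\newcommand\Lt{\mathsf{L}}
\newcommand\Rt{\mathsf{R}}
\newcommand\SPF{\mathsf{sPF}}
\newcommand\UF{\mathsf{UF}}
\newcommand\Dep{\mathsf{Dep}}
\newcommand\Mon{\mathcal{M}}
\newcommand\calH{\mathcal{H}}

\title{Learning Lambek grammars from less than proof frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bonato and Retor\'e proved that rigid Lambek grammars can be learnt from proof frames, which are proof nets without the names of the atoms. They remarked that a frame, once the structure of its formulae is set aside, is close to a dependency annotation.

Can this structure really be set aside? We prove that rigid Lambek grammars cannot be identified in the limit from dependency graphs with finitely many labels, however the label of an edge is computed from the categories and axioms at its ends. Erasing only the \emph{brackets} of the formulae preserves identification, but the number of examples needed for a grammar of size $n$ rises from $O(n)$ to $2^{\Theta(n)}$. Under a standard cryptographic assumption, polynomial-time learning then becomes impossible, even with negative examples and membership queries.

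The lower bounds hold for product-free grammars with at most five words. They all come from a representation of the monotone maps of a finite chain by categories that differ only in their brackets.
\end{abstract}

\section{Presentation}

An algorithm that learns a grammar from annotated sentences may be judged on two counts:
\begin{enumerate}
\item How much annotation does each example have to carry?
\item How many examples, and how much computation, does it need?
\end{enumerate}

For basic categorial grammars, the algorithm of Buszkowski and Penn \cite{BP90} uses functor-argument structures, and Kanazawa \cite{Kan98} showed that rigid grammars remain learnable when these structures are erased. Lambek grammars behave differently. Foret and Le Nir \cite{FL02} proved that the rigid ones cannot be learnt from strings, while Bonato and Retor\'e \cite{BR14} gave an algorithm, RG, that learns them from proof frames.

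A frame contains much more than an ordinary treebank does. Bonato and Retor\'e regard this as the main weakness of their approach. They observe that the axioms of a frame behave like dependencies between words, and suggest recovering the remaining structure from dependency-annotated corpora. We show how far their theorem can be extended in this direction. For rigid grammars of size $n$, the worst case is as follows.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{annotation} & \textbf{identifiable} & \textbf{examples and} & \textbf{polynomial-time}\\
& & \textbf{mind changes} & \textbf{prediction}\\ \hline
proof frames & yes \cite{BR14} & at most $2n$ & yes\\ \hline
frames without brackets & yes & $2^{\Theta(n)}$ & no\\ \hline
dependency graphs with & no & & \\
finitely many labels & & & \\ \hline
\end{tabular}
\end{center}

Only the ``no'' of the last column is conditional. The finiteness condition in the last row is sharp: identification becomes possible if each edge shows a computable, non-decreasing, unbounded function of the number of its axioms, however slowly this function grows.

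The closest negative results are the limit points of \cite{FL02} and of B\'echet and Foret \cite{BF03}, which concern strings. We also build a limit point, but ours has to defeat an arbitrary labelling that can see the categories. Learning from dependency structures was studied for categorial dependency grammars in \cite{BDF12}, where the obstacle comes from iterated types, which the Lambek calculus does not have. As for complexity, consistent learning of $k$-valued basic categorial grammars from structures is NP-hard for $k\geq 2$; see \cite{CF12} and the references there. Our bounds concern rigid grammars, and they place no restriction on the form or the consistency of the hypotheses.

The construction has earlier sources. In their NP-completeness proofs, Pentus \cite{Pen06} and Savateev \cite{Sav12} encode truth values by different nestings of the same atoms, and our categories are adapted from Savateev's. We allow arbitrary interleavings of the nesting operations and show that these represent exactly the composition and the order of monotone maps. The composition of interleavings is that of the schedules of game semantics \cite{HHM07}.

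\begin{description}
\item[Sections \ref{gold}, \ref{nets}] recall Gold's model and proof nets, define the annotations, and bound the cost of RG.
\item[Section \ref{ring}] builds the categories that represent monotone maps.
\item[Section \ref{dep}] deals with dependency graphs (Theorems \ref{nodep} and \ref{yesdep}).
\item[Section \ref{unbr}] deals with frames without brackets (Theorems \ref{expo} and \ref{crypto}).
\item[The conclusion] discusses the scope of these results.
\end{description}

\section{Exact learning and its cost: a brief reminder}
\label{gold}

A language is a non-empty set of examples. A \emph{text} for it is an infinite sequence that enumerates it, repetitions being allowed. A \emph{learner} maps finite sequences of examples to hypotheses, each of which describes a set of examples.

\begin{definition}[\cite{Gold67,BB75}]
A learner $\phi$ \emph{identifies} $L$ if, on every text for $L$, its hypotheses are eventually constant and describe $L$. A \emph{mind change} occurs when a hypothesis differs from the previous one. A sequence $\sigma$ of elements of $L$ is a \emph{locking sequence} for $L$ if $\phi(\sigma)$ describes $L$ and $\phi(\sigma\tau)=\phi(\sigma)$ for every finite sequence $\tau$ of elements of $L$.
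\end{definition}

A learner that identifies $L$ has a locking sequence for $L$ \cite{BB75}. The least number of distinct examples in such a sequence is the number of examples that $\phi$ \emph{needs} for $L$. The following facts are classical, the last being Gold's theorem. They do not require $\phi$ to be computable.

\begin{proposition}\label{classic}
Suppose that $\phi$ identifies every language of a class.
\begin{enumerate}
\item If the class contains $L_1\subsetneq\dots\subsetneq L_k$, then $\phi$ makes at least $k-1$ mind changes on some text for $L_k$.
\item If the class contains $L'\subsetneq L$, then every locking sequence for $L$ contains an element of $L\setminus L'$.
\item The class does not contain an infinite strictly increasing sequence of languages together with its union.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), enumerate $L_1$ until the hypothesis describes $L_1$, then $L_2$ until it describes $L_2$, and so on. For (2), a locking sequence included in $L'$ would extend to a text for $L'$ on which $\phi$ fails. For (3), a locking sequence for the union lies in one of the smaller languages, contradicting (2). \qed
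\end{proof}

Our upper bounds use the usual choice of a minimal language among finitely many candidates, as in \cite{Kan98}. Suppose that each grammar $G$ defines a set $S(G)$ of annotated sentences, and that the subset $S_t(G)$ of those with at most $t$ words is finite and computable from $G$ and $t$.

\begin{proposition}\label{lists}
Let $\calH(D)$ be a finite list of grammars, computable from a finite set $D$ of examples. There is a computable learner with the following properties.
\begin{enumerate}
\item It identifies $L$ provided that, along every text for $L$, the list is eventually constant and then contains a grammar for $L$.
\end{enumerate}
If this condition holds and the lists for subsets of $L$ have at most $q$ members, then:
\begin{enumerate}
\setcounter{enumi}{1}
\item On a text for $L$ along which the list changes at most $p$ times, it makes at most $(p+1)(q+1)^2$ mind changes.
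\item If $\emptyset\neq D\subseteq L$ and $\calH(D')=\calH(D)$ for every finite $D'$ with $D\subseteq D'\subseteq L$, it needs at most $|D|+q$ examples for $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
After a sequence of length $t$ with content $D$, keep the members $H$ of $\calH(D)$ with $D\subseteq S(H)$. Output the first of them whose $S_t(H)$ is minimal for inclusion, or a fixed grammar if none is kept.

Once the list is constant, each member that misses an element of $L$ is eventually discarded. The others generate supersets of $L$, and one generates $L$. For large $t$, every strict inclusion $L\subsetneq S(H)$ has a witness with at most $t$ words. From then on the output is the first grammar for $L$ in the list, which proves (1).

While the list is unchanged, the output depends only on the at most $q+q^2$ statements $D\subseteq S(H)$ and $S_t(H)\subseteq S_t(H')$. Each can only change from true to false, which proves (2). For (3), present $D$, then one missed element of $L$ for each member that misses one, and then repeat an example until $t$ is large enough. \qed
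\end{proof}

\section{Lambek grammars, proof nets and annotations}
\label{nets}

Categories are built with $\lto$, $\lfrom$ and $\otimes$ from \emph{atoms}, namely the constant $\sss$ and infinitely many variables. We use the Lambek calculus without empty antecedents, in which cut is admissible \cite{Lam58}. A grammar gives each word of a fixed finite alphabet a finite set of categories. It is \emph{$k$-valued} if these sets have at most $k$ elements, and \emph{rigid} if it is $1$-valued. Its \emph{size} $|G|$ is the number of occurrences of atoms in its lexicon. It generates $w_1\cdots w_m$ if $A_1,\dots,A_m\seq\sss$ is derivable for some categories $A_i$ of the $w_i$.

\subsection{Proof nets}

We draw nets as the mirror images of those in \cite{BR14}, so that words are read from left to right. A category has an input formula $A^-$ and an output formula $A^+$. For an atom, $p^-=p^\perp$ and $p^+=p$, and otherwise
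\[
\begin{array}{lll}
(A\lto B)^-=A^+\otimes B^-,\quad & (B\lfrom A)^-=B^-\otimes A^+,\quad & (A\otimes B)^-=A^-\pa B^-,\\
(A\lto B)^+=B^+\pa A^-, & (B\lfrom A)^+=A^-\pa B^+, & (A\otimes B)^+=B^+\otimes A^+.
\end{array}
\]
A \emph{net} of $A_1,\dots,A_m\seq B$ consists of the trees of $A_1^-,\dots,A_m^-,B^+$, with their leaves joined in pairs by the axioms of a cut-free derivation whose axioms are atomic. We use three standard facts \cite[chapter 6]{MR12}.
\begin{description}
\item[(N1)] A sequent is derivable if and only if it has a net.
\item[(N2)] Every simple cycle of a net contains both premise edges of some $\pa$ node.
\item[(N3)] If the leaves of a net are renamed so that the two ends of each axiom still carry the same atom, the result is a net of the renamed sequent.
\end{description}

To locate axioms we use the translation into pregroups \cite{Lam99}. Consider strings of letters $p^i$, where $p$ is an atom and the integer $i$ is its \emph{level}. The strings $X^r$ and $X^l$ are obtained by reversing $X$ and adding $1$, respectively $-1$, to every level. Put
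\[
[p]=p^0,\qquad [A\lto B]=[A]^r[B],\qquad [B\lfrom A]=[B][A]^l,\qquad [A\otimes B]=[A][B],
\]
and extend $[\cdot]$ to sequences by concatenation. The leaves of a net of $\Gamma\seq B$ correspond, in order, to the letters of $[\Gamma][B]^r$. The next proposition is the well-known soundness of this translation.

\begin{proposition}\label{levels}
The axioms of a net do not cross, and each joins a letter $p^i$ to a letter $p^{i+1}$ further to the right.
\end{proposition}

\begin{proof}
This property of matched strings is preserved by inserting one string into another. It is also preserved by rotation, that is, by moving the first letter to the end while adding $2$ to its level, and by the inverse move. Now argue by induction on the derivation. The right rule for $\lfrom$ and the left rule for $\otimes$ leave the string unchanged. The right rule for $\lto$ rotates it. The left rule for $\lto$ and the right rule for $\otimes$ are insertions. The left rule for $\lfrom$ rotates $[\Delta][A]^r$ into $[A]^l[\Delta]$ and inserts it. \qed
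\end{proof}

\subsection{Structured sentences to learn from}

The \emph{proof frame} of a parse is the sentence with its net, the names of the atoms being erased except on the axiom of the goal $\sss$. The polarities of the leaves are kept. We write $\SPF(G)$ for the set of frames of $G$, and consider two other annotations.

\begin{definition}[unbracketed frames]
An \emph{unbracketed frame} is obtained from a frame by replacing each formula tree with its sequence of leaves and connectives in infix order. The sentence, the polarities of the leaves and all the axioms are kept. The set of unbracketed frames of $G$ is $\UF(G)$.
\end{definition}

\begin{definition}[dependency graphs]
Consider a net of $A_1,\dots,A_m\seq\sss$ for a sentence $w_1\cdots w_m$, and regard the goal as a root word $w_0$ with $A_0=\sss$. For $0\leq i\leq j\leq m$, let $M_{ij}$ be the set of axioms between the trees of $w_i$ and $w_j$, each recorded by the ranks of its two leaves in these trees.

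A \emph{labelling} is any function $\lambda$ of the tuples $(w_i,A_i,w_j,A_j,M_{ij})$. The \emph{$\lambda$-graph} of the net is the sentence with an edge $\{i,j\}$, labelled by this value of $\lambda$, whenever $M_{ij}\neq\emptyset$. The set of $\lambda$-graphs of $G$ is $\Dep_\lambda(G)$.
\end{definition}

A labelling sees both categories in full, including the names of their atoms. A label can therefore include a direction, a grammatical function, and a part of speech for each end, all defined from these data in any way one likes.

The frames of \cite{BR14} may also have axioms on compound formulae. Allowing such axioms would not affect our lower bounds (Remark \ref{complex}).

\subsection{The cost of learning from proof frames}

For rigid grammars, write $H\sqsubset H'$ if some substitution maps the entries of $H$ to entries of $H'$. The following is proved in \cite[section 7]{BR14}, grammars being taken up to renaming. If $G$ is rigid and $D\subseteq D'\subseteq\SPF(G)$, with $D'$ finite, then
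\[
D\subseteq\SPF(RG(D))\subseteq\SPF(G)\qquad\text{and}\qquad RG(D)\sqsubset RG(D')\sqsubset G.
\]
A simple count makes this quantitative.

\begin{proposition}\label{linear}
On a rigid grammar $G$, the algorithm RG makes at most $2|G|$ mind changes and needs at most $2|G|$ examples.
\end{proposition}

\begin{proof}
Let $v(H)$ be the number of distinct variables of $H$, and $\rho(H)=2|H|-v(H)$. Substituting a category of size $j$ for a variable adds at most $j-1$ variables and at least $j-1$ to the size. A new entry adds no more variables than its size. Hence $H\sqsubset H'$ implies $\rho(H')-\rho(H)\geq |H'|-|H|\geq0$. If $\rho(H')=\rho(H)$, both the sizes and the numbers of variables agree, so $H'$ is a renaming of $H$. Thus each mind change increases $\rho$, which lies between $0$ and $2|G|$.

Now present, as long as possible, a frame of $G$ that the current hypothesis does not generate. This stops with a set $D$ of at most $2|G|$ frames such that $\SPF(RG(D))=\SPF(G)$. Taking $RG(D)$ as the target gives $RG(D)\sqsubset RG(D')\sqsubset RG(D)$ for every larger sample $D'$. So the sequence presented is a locking sequence. \qed
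\end{proof}

\section{Categories that differ only in their brackets}
\label{ring}

\subsection{Schedules and their categories}

Fix two variables $x,y$. For strings $u,v$ over $\{\Lt,\Rt\}$, define the product-free categories
\[
\begin{array}{rclcrcl}
T(\varepsilon)&=&x, &\qquad\quad& K(\varepsilon)&=&x\lto x,\\
T(\Lt u)&=&(y\lfrom T(u))\lto x, && K(\Lt v)&=&(y\lto x)\lto K(v),\\
T(\Rt u)&=&y\lfrom(T(u)\lto x), && K(\Rt v)&=&(y\lfrom K(v))\lto x,\\[1ex]
W(u)&=&T(u)\lto x, && C(v)&=&\sss\lfrom K(v).
\end{array}
\]
Only $W(u)$ and $C(v)$ will be assigned to words. Each letter of $u$ or $v$ contributes one occurrence of $y$, which we call the \emph{leaf of} that letter. The corresponding formulae are
\begin{equation}\label{formulae}
\begin{array}{rclcrcl}
T(\varepsilon)^+&=&x, &\qquad& K(\varepsilon)^+&=&x\pa x^\perp,\\
T(\Lt u)^+&=&x\pa(y^\perp\otimes T(u)^+), && K(\Lt v)^+&=&K(v)^+\pa(y\otimes x^\perp),\\
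T(\Rt u)^+&=&(T(u)^+\otimes x^\perp)\pa y, && K(\Rt v)^+&=&x\pa(y^\perp\otimes K(v)^+),\\
W(u)^-&=&T(u)^+\otimes x^\perp, && C(v)^-&=&\sss^\perp\otimes K(v)^+.
\end{array}
\end{equation}

A \emph{schedule of width $n\geq1$} is a string with $n$ letters $\Lt$ and $n$ letters $\Rt$. In (\ref{formulae}), one kind of letter adds symbols on the left and the other adds symbols on the right. Hence, once brackets are erased, $W(u)^-$ and $C(v)^-$ depend only on the width. So do the pregroup images: with $P=x^0(y^1x^0)^n$, the definitions give
\[
[W(u)]=P^rP,\qquad [C(v)]=\sss^0P^lP.
\]

Let $\Mon_n$ be the set of non-decreasing maps $f$ from $\{0,\dots,n\}$ to itself with $f(n)=n$, ordered pointwise. A schedule $u$ defines $f_u\in\Mon_n$: for $i<n$, the value $f_u(i)$ is the number of letters $\Rt$ before the $(i+1)$-th $\Lt$. This is a bijection between the schedules of width $n$ and $\Mon_n$, so we also write $W(f)$ and $C(f)$ for $f\in\Mon_n$.

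\begin{example}
In width $1$ we have $f_{\Lt\Rt}(0)=0$ and $f_{\Rt\Lt}(0)=1$, and
\begin{align*}
W(\Lt\Rt)^-&=(x\pa(y^\perp\otimes((x\otimes x^\perp)\pa y)))\otimes x^\perp,\\
W(\Rt\Lt)^-&=(((x\pa(y^\perp\otimes x))\otimes x^\perp)\pa y)\otimes x^\perp.
\end{align*}
By Theorem \ref{repr} below, the lexicon $c:C(\Rt\Lt)$, $a:W(\Lt\Rt)$, $b:W(\Rt\Lt)$ generates the sentences $cw$ in which $w\in\{a,b\}^+$ contains a $b$. Yet $a$ and $b$ carry the same unbracketed formula.
\end{example}

\subsection{The only possible axioms}

From now on, the schedules in any one sequent have the same width $n$.

\begin{proposition}\label{unique}
Let $\Gamma$ consist of categories $W(u)$ and $C(v)$ of schedules. If $\Gamma\seq\sss$ has a net, then $\Gamma=C(v),W(u_1),\dots,W(u_m)$ with $m\geq1$. In the string
\[
\sss^0P^lP\ \ P^rP\ \cdots\ P^rP\ \ \sss^1,
\]
the axioms join $\sss^0$ to $\sss^1$, each block $P^r$ to the block $P$ just before it, and $P^l$ to the last block $P$. The axioms between two blocks are nested.
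\end{proposition}

\begin{proof}
We use Proposition \ref{levels}. There is a single $\sss^1$, hence a single $C(v)$. The letters of $P^r$ are $x^1$ and $y^2$. Since $x^2$ and $y^3$ do not occur, these letters are right ends of axioms, whose left ends lie in blocks $P$. In particular $\Gamma$ cannot begin with a $W(u)$. Also $m\geq1$, because a derivation of $\sss\lfrom K(v)\seq\sss$ would need an empty antecedent.

The first $P^r$ has only one block $P$ to its left. The two have the same length, so they are entirely matched with each other. The same argument applies to each following $P^r$ in turn. This leaves the last $P$ and the block $P^l$, whose letters $x^{-1},y^0$ cannot be matched among themselves. Nesting follows because axioms do not cross. \qed
\end{proof}

We call this set of axioms the \emph{ring}. By (\ref{formulae}), for $1\leq j\leq n$ it joins the leaves of
\begin{itemize}
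\item the $j$-th $\Lt$ of $v$ and the $j$-th $\Lt$ of $u_1$;
\item the $j$-th $\Rt$ of $u_k$ and the $j$-th $\Lt$ of $u_{k+1}$, for $1\leq k<m$;
\item the $j$-th $\Rt$ of $u_m$ and the $j$-th $\Rt$ of $v$.
\end{itemize}

\begin{remark}\label{complex}
For $m\geq2$, the ring is not the expansion of a net with a compound axiom. One side of such an axiom would contain a $\pa$ of two leaves, and after expansion both leaves would be linked to the same word. The only $\pa$ of two leaves in (\ref{formulae}) is $K(\varepsilon)^+$, and its leaves are linked to $W(u_m)$ and $W(u_1)$.
\end{remark}

\subsection{Composing and comparing monotone maps}

We use three derived rules:
\[
\frac{X,\Gamma\seq Y}{y\lfrom(X\lto x),\Gamma\seq y\lfrom(Y\lto x)}\ (\mathrm a)
\qquad
\frac{\Gamma,X\seq Y}{\Gamma,(y\lfrom X)\lto x\seq(y\lfrom Y)\lto x}\ (\mathrm b)
\]
\[
\frac{\Gamma\seq Y}{\Gamma,y\lto x\seq(y\lfrom Y)\lto x}\ (\mathrm c)
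\]
For (a), derive successively $X,\Gamma,Y\lto x\seq x$, then $\Gamma,Y\lto x\seq X\lto x$, then $y\lfrom(X\lto x),\Gamma,Y\lto x\seq y$, and then the conclusion. Rule (b) is its mirror image with $x$ and $y$ exchanged. Rule (c) follows from $y\lfrom Y,\Gamma,y\lto x\seq x$.

\begin{proposition}\label{compose}
For $f,f'\in\Mon_n$, the sequent $W(f),W(f')\seq W(f'\circ f)$ is derivable.
\end{proposition}

\begin{proof}
When a string $u$ has as many letters $\Rt$ as $u'$ has letters $\Lt$, define $u*u'$ by
\[
u*\varepsilon=u,\qquad u*(\Rt u')=\Rt(u*u'),\qquad(\Lt^k\Rt u)*(\Lt u')=\Lt^k(u*u').
\]
We prove $T(u*u'),W(u)\seq T(u')$ by induction along this definition. The first case is $T(u),T(u)\lto x\seq x$, and the second is rule (a). For the third, put $w=u*u'$ and derive in turn
\[
\begin{array}{rcll}
T(w),W(u)&\seq&T(u')&\quad\text{by induction,}\\
y\lfrom T(u'),T(w)&\seq&T(\Rt u)&\quad\text{since }T(\Rt u)=y\lfrom W(u),\\
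y\lfrom T(u'),T(\Lt^kw)&\seq&T(\Lt^k\Rt u)&\quad\text{by (b), $k$ times,}\\
y\lfrom T(u'),T(\Lt^kw),W(\Lt^k\Rt u)&\seq&x,\\
T(\Lt^kw),W(\Lt^k\Rt u)&\seq&T(\Lt u').
\end{array}
\]
This completes the induction. It follows that $T(u*u'),W(u),W(u')\seq x$, and hence that $W(u),W(u')\seq W(u*u')$.

Now let $u,u'$ be schedules. The schedule $u*u'$ is obtained from $u'$ by replacing its $(j+1)$-th $\Lt$ with those letters $\Lt$ of $u$ that follow exactly $j$ letters $\Rt$. Those that follow all $n$ letters $\Rt$ are placed at the end. Therefore $f_{u*u'}=f_{u'}\circ f_u$. \qed
\end{proof}

\begin{proposition}\label{compare}
If $u,v$ are schedules with $f_v\leq f_u$, then $W(u)\seq K(v)$ is derivable.
\end{proposition}

\begin{proof}
Let $Z^k$ denote $k$ copies of $y\lto x$. For arbitrary strings $u,v$, call $(k,u,v)$ \emph{admissible} if $\Lt^kv$ is a permutation of $u$ and, for each $j$, the $j$-th $\Rt$ follows at least as many letters $\Lt$ in $\Lt^kv$ as in $u$. In a schedule $u$, that number is $|\{i<n: f_u(i)<j\}|$. So the hypothesis makes $(0,u,v)$ admissible. We prove $Z^k,W(u)\seq K(v)$ for all admissible triples, by induction on $v$.
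\begin{itemize}
\item If $v=\varepsilon$, then $u=\Lt^k$. Rule (c), applied $k$ times to $x\seq x$, gives $x,Z^k\seq T(u)$. Hence $x,Z^k,W(u)\seq x$, and $Z^k,W(u)\seq x\lto x$.
\item If $v=\Lt v'$, then $(k+1,u,v')$ is admissible. Apply the right rule for $\lto$ to $Z^{k+1},W(u)\seq K(v')$.
\item If $v=\Rt v'$, then $u=\Lt^i\Rt u'$ with $i\leq k$, and $(k-i,u',v')$ is admissible. From $Z^{k-i},W(u')\seq K(v')$ we get $y\lfrom K(v'),Z^{k-i}\seq T(\Rt u')$. Rule (c), applied $i$ times, gives $y\lfrom K(v'),Z^k\seq T(u)$. Hence $y\lfrom K(v'),Z^k,W(u)\seq x$, and $Z^k,W(u)\seq K(v)$. \qed
\end{itemize}
\end{proof}

\begin{theorem}\label{repr}
Let $m\geq1$ and $g,f_1,\dots,f_m\in\Mon_n$. Then
\[
C(g),W(f_1),\dots,W(f_m)\seq\sss\ \text{ is derivable}\quad\Longleftrightarrow\quad g\leq f_m\circ\dots\circ f_1.
\]
When it is derivable, it has exactly one net. The unbracketed formulae and the axioms of this net depend only on $n$ and $m$.
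\end{theorem}

\begin{proof}
Let $F=f_m\circ\dots\circ f_1$, and let $v,u_1,\dots,u_m$ be the schedules of $g,f_1,\dots,f_m$. If $g\leq F$, then Propositions \ref{compose} and \ref{compare} and cut give $W(f_1),\dots,W(f_m)\seq K(v)$, and the left rule for $\lfrom$ concludes.

Conversely, suppose that the sequent has a net and that $F(i_0)<g(i_0)$. By Proposition \ref{unique} the axioms form the ring. Put $i_k=f_k(i_{k-1})$ for $1\leq k\leq m$. Since $i_m<n$ and every $f_k$ fixes $n$, all of $i_0,\dots,i_m$ are less than $n$.

In $u_k$, the $(i_{k-1}+1)$-th $\Lt$ follows exactly $i_k$ letters $\Rt$, so it precedes the $(i_k+1)$-th $\Rt$. By (\ref{formulae}), the nearest common ancestor of their leaves is the node $y^\perp\otimes T(\cdot)^+$ contributed by this $\Lt$. In $v$, the $(i_m+1)$-th $\Rt$ precedes the $(i_0+1)$-th $\Lt$, because $g(i_0)\geq i_m+1$. The nearest common ancestor of their leaves is the node $y^\perp\otimes K(\cdot)^+$ contributed by this $\Rt$.

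In each of these $m+1$ trees, take the path between the two leaves just named. The ring joins these paths into a simple cycle. A path between two leaves contains both premise edges of only one node, their nearest common ancestor, and all these ancestors are $\otimes$ nodes. This contradicts (N2).

The last two assertions follow from Proposition \ref{unique} and (\ref{formulae}). \qed
\end{proof}

\section{Learning rigid Lambek grammars from dependency graphs}
\label{dep}

We let one word increase a counter and another decrease it, and we keep them apart with neutral words. The language is finite exactly when the second amount exceeds the first. No edge sees both words, and finitely many labels cannot record the amounts.

\begin{theorem}\label{nodep}
Let $\lambda$ be any labelling with finitely many values. No learner identifies all the languages $\Dep_\lambda(G)$, where $G$ ranges over the rigid product-free grammars on five words.
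\end{theorem}

\begin{proof}
The words are $c,a_1,a_2,a_3,a_4$. Take distinct variables $x_t,y_t$ for $t$ modulo $4$. Let $W_t(f)$ be $W(f)$ with the index $t-1$ on the atoms of its block $P^r$ and the index $t$ on those of its block $P$. Let $C_0(g)$ be $C(g)$ with the index $0$ on every $x$ and $y$. Consider the lexicons
\[
c:C_0(g),\quad a_1:W_1(f),\quad a_2:W_2(\mathrm{id}),\quad a_3:W_3(f'),\quad a_4:W_4(\mathrm{id}).
\]
By (N3), their nets are the nets of the unindexed sequents in which each axiom joins equal indices. By Proposition \ref{unique} and Theorem \ref{repr}, their sentences are therefore the
\[
e_k=c\,(a_1a_2a_3a_4)^k\qquad\text{with $k\geq1$ and $g\leq(f'\circ f)^k$,}
\]
each with the ring as its only net. The edges are of seven kinds: root--$c$, $c$--$a_1$, $a_1$--$a_2$, $a_2$--$a_3$, $a_3$--$a_4$, $a_4$--$a_1$ and $c$--$a_4$. In a given grammar, all edges of one kind give $\lambda$ the same arguments. We call the resulting seven labels the \emph{signature} of the grammar. The $\lambda$-graph of $e_k$ depends only on $k$ and the signature.

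Let $q$ be the number of labels. Fix $N\geq1$, and put $h=(N+1)q^2$ and $n=h+q^2+1$. For $0\leq d\leq q^2$, define $\mathrm{up}_d,\mathrm{down}_d\in\Mon_n$ by
\[
\mathrm{up}_d(i)=\min(i+d,n),\qquad\mathrm{down}_d(i)=\max(i-d,0)\qquad(i<n).
\]
When $f'=\mathrm{down}_d$, the two labels at $a_3$ depend on $d$ but not on $f$ or $g$. There are $q^2+1$ values of $d$ and only $q^2$ pairs of labels, so two values $d<d'$ give the same pair.

Having chosen them, put $f=\mathrm{up}_d$ and $\theta=h-N(d'-d)$, so that $0<\theta<h$. Define $g\in\Mon_n$ by $g(i)=0$ for $i<h$ and $g(i)=\theta$ for $h\leq i<n$. For $F\in\Mon_n$, we have $g\leq F$ if and only if $F(h)\geq\theta$. Note that $i+d<n$ whenever $i\leq h$. We obtain two grammars.
\begin{itemize}
\item The grammar $G_N^\infty$ has $f'=\mathrm{down}_d$. Then $(f'\circ f)^k(h)=h$, so it generates every $e_k$.
\item The grammar $G_N$ has $f'=\mathrm{down}_{d'}$. Then $(f'\circ f)^k(h)=\max(h-k(d'-d),0)$, so it generates exactly $e_1,\dots,e_N$.
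\end{itemize}
They differ only in the category of $a_3$, so by the choice of $d,d'$ they have the same signature.

There are at most $q^7$ signatures, and so one signature occurs for all $N$ in some infinite set $I$. The languages $\Dep_\lambda(G_N)$, for $N\in I$, then form a strictly increasing sequence. Its union is $\Dep_\lambda(G_{N_0}^\infty)$ for any $N_0\in I$. Proposition \ref{classic}(3) concludes. \qed
\end{proof}

In this family each sentence has a single graph, and the sets of sentences themselves increase strictly. The theorem therefore extends to every annotation that keeps the sentence and is a function of the labelled graph, such as a dependency tree extracted from it.

The next result shows that the set of labels may grow arbitrarily slowly, provided that it grows.

\begin{theorem}\label{yesdep}
Let $\kappa:\mathbb N\to\mathbb N$ be computable and non-decreasing, and let $\lambda$ label each edge with $\kappa(|M_{ij}|)$. Fix $k\geq1$ and an alphabet of at least five words. The $k$-valued Lambek grammars with product are identifiable from $\lambda$-graphs if and only if $\kappa$ is unbounded. In that case the learner can be computable.
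\end{theorem}

\begin{proof}
If $\kappa$ is bounded, Theorem \ref{nodep} applies. Otherwise, from a label $\ell$ we can compute the least $b$ with $\kappa(b)>\ell$, which bounds the number of axioms on the edge. Twice the sum of these bounds over the edges at a word bounds the size of its category. Let $b(D)$ be the largest bound so obtained in a sample $D$. Let $\calH(D)$ list, up to renaming, the $k$-valued grammars whose categories have size at most $b(D)$.

Along a text for $G$, the number $b(D)$ is non-decreasing. It is bounded, because a word has at most $|G|$ edges and an edge has at most $|G|$ axioms. Its final value bounds the size of every category used in a net of $G$. So the final list contains $G$ with its unused entries deleted, and Proposition \ref{lists}(1) applies. \qed
\end{proof}

\section{Learning rigid Lambek grammars from unbracketed frames}
\label{unbr}

\subsection{Hiding automata in the brackets}

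A \emph{monotone automaton} over $\{a,b\}$ has a finite, totally ordered set of states, a non-decreasing transition map for each letter, an initial state $h$ and a threshold state $\theta$. It accepts the strings that lead from $h$ to a state at least $\theta$.

For $w\in\{a,b\}^+$, let $U_n(w)$ be the sentence $cw$ annotated with the unbracketed formulae of width $n$ and the ring. It can be computed in time polynomial in $n$ and $|w|$.

\begin{proposition}\label{automata}
Given monotone automata with $n$ states in all, there is a rigid product-free grammar $G$ on $\{a,b,c\}$, of size $12n+7$, such that
\[
\UF(G)=\{U_n(w): w\in\{a,b\}^+\text{ is accepted by all the automata}\}.
\]
\end{proposition}

\begin{proof}
Lay out the sets of states as consecutive intervals $Q_1,\dots,Q_r$ of $\{0,\dots,n-1\}$, with initial states $h_j$ and thresholds $\theta_j$. Together, the transitions define maps $f_a,f_b\in\Mon_n$ that preserve each interval. Define $g\in\Mon_n$ on $Q_j$ by $g(i)=\min Q_j$ if $i<h_j$, and $g(i)=\theta_j$ otherwise.

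A composition $F$ of the maps $f_a,f_b$ satisfies $g\leq F$ if and only if $F(h_j)\geq\theta_j$ for every $j$. By Proposition \ref{unique} and Theorem \ref{repr}, the lexicon $a:W(f_a)$, $b:W(f_b)$, $c:C(g)$ has the required language. Its categories have sizes $4n+2$, $4n+2$ and $4n+3$. \qed
\end{proof}

It is convenient to let transitions depend on the position. A \emph{monotone program of length $\ell\geq1$} has finite, totally ordered layers $Q_0,\dots,Q_\ell$, where $Q_0$ is a singleton. It has a non-decreasing map $Q_{t-1}\to Q_t$ for each position $t$ and each letter, and a threshold in $Q_\ell$. It accepts the strings of length $\ell$ that lead to a state at least equal to the threshold.

\begin{proposition}\label{programs}
Given $r\geq1$ monotone programs of length $\ell$ with $p$ states in all, the strings accepted by all of them are the strings accepted by all of $r+1$ monotone automata with $p+r+\ell+2$ states in all.
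\end{proposition}

\begin{proof}
For each program, order the states as $Q_0<\dots<Q_\ell<\top$, where $\top$ is new, and send $Q_\ell$ and $\top$ to $\top$. With the same threshold, this monotone automaton accepts exactly the strings of the program and the strings longer than $\ell$. The last automaton has states $0,\dots,\ell+1$, initial state $\ell+1$, transitions $i\mapsto\max(i-1,0)$ and threshold $1$. It accepts exactly the strings of length at most $\ell$. \qed
\end{proof}

\subsection{The number of examples}

\begin{theorem}\label{expo}
\begin{enumerate}
\item For each $N\geq1$ there is a rigid product-free grammar $G$ on three words, of size $48N+55$, with the following property. Every learner that identifies all the rigid product-free grammars on these words from unbracketed frames needs $2^N$ examples for $\UF(G)$, and makes at least $2^N-1$ mind changes on some text for $\UF(G)$.
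\item There is a computable learner that identifies every rigid Lambek grammar with product $G$ from unbracketed frames, with $2^{O(|G|)}$ examples and $2^{O(|G|)}$ mind changes.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Order the letters by $a<b$. For $z\in\{a,b\}^N$, we define two monotone programs of length $N$. Both have $Q_0=\{0\}$ and $Q_t=\{-1,0,1\}$ for $t\geq1$, and all their transitions fix $-1$ and $1$.
\begin{itemize}
\item In the first, the letter at position $t$ sends $0$ to $-1$, $0$ or $1$ according as it is less than, equal to or greater than $z_t$. The threshold is $0$. It accepts the strings that are lexicographically at least $z$.
\item In the second, that letter sends $0$ to $0$ if it equals $z_t$, and to $1$ otherwise. The threshold is $1$. It accepts the strings different from $z$.
\end{itemize}
Each program has $3N+1$ states. Propositions \ref{programs} and \ref{automata} turn each of them into a grammar of width $n=4N+4$ and size $48N+55$. All these grammars use the same annotations $U_n(w)$.

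Let $G$ come from the first program for $z=a^N$, so that $\UF(G)$ consists of all the $U_n(w)$ with $|w|=N$. The programs of the first kind give a strictly increasing chain of $2^N$ languages ending in $\UF(G)$. Those of the second kind give every language $\UF(G)\setminus\{U_n(z)\}$. The two bounds follow from Proposition \ref{classic}(1) and (2).

(2) Since $G$ is rigid, a word carries the same unbracketed formula in all examples. Call a \emph{place} of a sample $D$ either the goal or a leaf position in the formula of a word occurring in $D$. Let $\sim_D$ be the least equivalence on places that relates the two ends of every axiom of $D$.

Choose, for each word of $D$, a bracketing of its formula that has the form $A^-$. Name the leaves by their $\sim_D$-classes, using $\sss$ for the class of the goal and distinct variables for the others. Let $\calH(D)$ list the grammars obtained from all such choices. A formula with $j$ leaves has at most $4^j$ bracketings, so the list has at most $4^{|G|}$ members.

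The list changes only when a new word appears or two classes merge, which happens at most $2|G|$ times. Let $H$ be the member of the final list that has the brackets of $G$. Equivalent places carry the same atom in $G$, so (N3) gives $\UF(H)\subseteq\UF(G)$. Every axiom in a net of $G$ joins equivalent places, so (N3) also gives $\UF(G)\subseteq\UF(H)$.

Finally, choose examples one at a time as long as one of them adds a word or merges classes. This yields at most $2|G|$ examples, after which no further examples change the list. Proposition \ref{lists} gives a learner that needs at most $2|G|+4^{|G|}$ examples and makes at most $(2|G|+1)(4^{|G|}+1)^2$ mind changes. \qed
\end{proof}

For the grammar of part (1), the learner has to see every one of the $2^N$ sentences, each of which has only $N+1$ words. With the brackets, $O(N)$ of these sentences suffice by Proposition \ref{linear}.

\subsection{The amount of computation}

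Theorem \ref{expo} concerns exact learning from positive data. We now allow approximate answers, negative data and queries. The first step is to evaluate Boolean formulae by monotone programs, in the manner of the planar programs of Barrington, Lu, Miltersen and Skyum \cite{BLMS98}. We identify $a,b$ with $0,1$. Formulae are built from literals with binary $\wedge$ and $\vee$, and $z^m$ denotes the string $z$ repeated $m$ times.

\begin{proposition}\label{boolean}
For all $N,m\geq1$ there is an efficiently computable $n=O(mN(m+N))$ with the following property. For every formula $\psi$ with $N$ variables and at most $m$ leaves, there is a rigid product-free grammar $G_\psi$ on three words, of size $12n+7$, such that
\[
\UF(G_\psi)=\{U_n(z^m): z\in\{0,1\}^N,\ \psi(z)=1\}.
\]
\end{proposition}

\begin{proof}
Divide a string of length $mN$ into $m$ blocks of length $N$. By induction on a formula with $k$ leaves, we build a monotone program that reads $k$ blocks and evaluates the $j$-th leaf on the $j$-th block. Its layers have at most $k+1$ states, and its last layer $\{0<1\}$ holds the value of the formula.

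For a literal, the layers are singletons until the relevant position is read, and they keep the value of the literal afterwards. For $\psi_1\vee\psi_2$, add a new greatest state to every layer but the last of the program for $\psi_2$. These states are mapped to one another and finally to $1$. The first layer now has two states, and we identify it, in order, with the last layer of the program for $\psi_1$. For $\psi_1\wedge\psi_2$, do the same with new least states, finally mapped to $0$. All the transitions are non-decreasing. We extend the program for $\psi$ to length $mN$ by identity maps, and give it the threshold $1$.

It remains to force the blocks to be equal. For each position $i\leq N$ and bit $\beta$, take a program with states $0<1<2$, initial state $2$ and threshold $1$. At position $i$ of each block, the bit $\beta$ maps $(0,1,2)$ to $(0,1,1)$, and the other bit maps it to $(0,0,2)$. At other positions nothing changes. This program rejects exactly when some block has $\beta$ at position $i$ and a later block does not.

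Together, these $2N+1$ programs accept exactly the $z^m$ with $\psi(z)=1$, and they have $O(mN(m+N))$ states. Apply Proposition \ref{programs}. Then add an automaton that accepts everything, with enough states to bring the total to a value $n$ depending only on $m$ and $N$. Proposition \ref{automata} concludes. \qed
\end{proof}

An \emph{efficient predictor} is a randomised algorithm of the following kind. It is given bounds on the size of an unknown grammar $G$ and on the length of the examples, and runs in time polynomial in these bounds. It may draw annotated sentences from an unknown distribution $\mu$, each marked as generated by $G$ or not. It may also ask whether $G$ generates any annotated sentence of its choice. For every $G$ and $\mu$, with probability at least $2/3$, it must output a Boolean circuit that decides membership with error at most $1/3$ under $\mu$.

For proof frames such a predictor exists. Indeed, update RG only when it misclassifies an example. By Proposition \ref{linear} it makes at most $2|G|$ mistakes. Its hypotheses have size at most $|G|$, and both unification and the test of a frame against a rigid lexicon take polynomial time. The standard conversion of such a learner into a probably approximately correct one \cite{Ang88} then applies.

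For the lower bound we assume that there are \emph{pseudorandom functions with formulae of polynomial size}. This means an efficiently samplable family of functions $F:\{0,1\}^N\to\{0,1\}$, each computed by a formula with at most $m(N)$ leaves for a fixed polynomial $m$, that no randomised polynomial-time oracle algorithm distinguishes from a uniformly random function with non-negligible advantage. Naor and Reingold \cite{NR04} construct pseudorandom functions in $\mathrm{TC}^0$, and hence with such formulae, under the decisional Diffie--Hellman assumption, and also under the assumption that factoring Blum integers is hard. The passage from pseudorandomness to hardness of learning is classical \cite{Val84}.

\begin{theorem}\label{crypto}
If there are pseudorandom functions with formulae of polynomial size, then rigid product-free Lambek grammars on three words have no efficient predictor from unbracketed frames.
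\end{theorem}

\begin{proof}
Suppose that there is one. Let $m=m(N)$, take $n$ from Proposition \ref{boolean}, and let $\mu$ be the distribution of $U_n(z^m)$ for uniform $z\in\{0,1\}^N$. Given an oracle $F:\{0,1\}^N\to\{0,1\}$, run the predictor with the size bound $12n+7$ on the set $\{U_n(z^m):F(z)=1\}$. Each example or query is simulated in polynomial time with at most one call to $F$.

Reject if the predictor fails to return a circuit within its time bound. Otherwise draw $N$ fresh uniform strings $z$, and accept if the value of the circuit on $U_n(z^m)$ is $F(z)$ for at least $3/5$ of them.

If $F$ comes from the pseudorandom family, the simulated set is $\UF(G_\psi)$ for a formula $\psi$ computing $F$. By Hoeffding's inequality we accept with probability at least $2/3-o(1)$. If $F$ is uniformly random, then with probability $1-o(1)$ the fresh strings are distinct and were not submitted to $F$ earlier. Their values are then independent fair bits, so we accept with probability $o(1)$. This distinguishes the two cases, a contradiction. \qed
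\end{proof}

\begin{remark}
For fixed $N$, all the grammars used in the proof of Theorem \ref{expo}(1) have the same pregroup lexicon, $c:\sss^0P^lP$ and $a,b:P^rP$. The same is true in Theorem \ref{crypto}. Both lower bounds therefore hold even for a learner that knows this lexicon and sees the name and level of every atom. Only the brackets are hidden from it.
\end{remark}

\section{Conclusion and possible extensions}

The formula trees in a proof frame are essential to the result of Bonato and Retor\'e. If they are summarised by finitely many dependency labels, identification fails. If only their brackets are erased, identification survives at an exponential cost. Moreover, under the assumption of Theorem \ref{crypto}, no efficient tool can restore the brackets of an arbitrary rigid target from such data, since RG would turn it into an efficient predictor. Tools that convert dependency corpora into categorial ones must therefore rely on some restriction on the grammars.

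Our categories are deeply nested, whereas those used by linguists have small order. It would be useful to know whether the lower bounds persist when the order is bounded, and we have not settled this. Our dependency graphs also contain one cycle, on which the proof of Theorem \ref{repr} depends. Grammars whose nets always connect the words as a tree are a second natural class in which to look for an efficient learner.

\end{document}
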